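# Reaching the Best Certified Improvement with Full-Pipeline Multi-Agent Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-Pipeline PPO (FP3O) updates all agents of a cooperative team in two parallel steps. Its main theorem says that each step raises a joint lower bound on the return. However, the proof assumes that every action probability moves with the sign of the joint advantage, multiplies the KL penalty by the number of agents $n$, and excludes parameter sharing. In this paper, we remove all three restrictions for the mean KL penalty and log-linear policies with arbitrary sharing. We also show that the steps approach the *global* maximum of the bound: $k$ parallel steps miss at most a fraction $3^k(1-\gamma)^{2k}$ of the best certified gain, for every $n$ and every discount factor $\gamma\ge0.9$. For each fixed $k$, this order is optimal among deterministic methods that query marginal advantages. A sequential sweep can miss a fraction of order $(1-\gamma)^2$. For the maximum KL penalty, we prove assumption-free improvement over the old policy and show that the step-by-step statement fails for every coefficient. Finally, we locate the exact coefficient at which maximizing the bound changes from NP-hard to concave.

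## 1 Introduction

Trust region methods improve a policy by maximizing a lower bound on its return (Schulman et al., 2015; 2017). We call the increase of this bound the *certified gain*. In cooperative multi-agent reinforcement learning (MARL), the bound couples the policies of all agents. Kuba et al. (2022) raise it one agent at a time, which takes $n$ steps and requires separate parameters.

FP3O (Anonymous, n.d.) is a parallel alternative. In its *independence step*, all agents respond to the old policy $\pi$ and produce a middle policy $\hat\pi$. In its *dependence step*, they respond to $\hat\pi$ and produce $\tilde\pi$. Theorem 3 of that paper states that the lower bound $\mathcal L$ satisfies

$$\mathcal L(\tilde\pi)\ \ge\ \mathcal L(\hat\pi)\ \ge\ \mathcal L(\pi).\tag{1}$$

Its proof uses the penalty coefficient $\beta=nC$, where $C$ is the single-agent constant. It also uses an assumption on the outcome of the updates: an agent's action probability rises wherever the joint advantage is positive and falls wherever it is negative. Under this assumption, an action that occurs in joint actions of both signs cannot change its probability. Shared parameters are not covered, and (1) says nothing about the size of the gain.

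In this paper, we determine what the two steps achieve without that assumption.

* **Mean KL penalty (Theorem 1).** The chain (1) holds with $\beta=C$ for every $n$, every $\gamma\ge1/2$ and every log-linear class, however its parameters are shared. Repeating the dependence step extends the chain, which converges geometrically to the global maximum of the bound.
* **Maximum KL penalty (Theorem 2).** For the updates exactly as analyzed in FP3O, both $\hat\pi$ and $\tilde\pi$ improve on $\pi$ with a coefficient independent of $n$. The first inequality of (1) can fail for every $\beta$.
* **Optimality (Theorems 3 and 4).** The order of the error after $k$ steps cannot be improved, and our threshold on the coefficient for raising the bound is within a factor $1.71$ of the least possible.

## 2 Related Work

HATRPO and HAPPO (Kuba et al., 2022) and A2PO (Wang et al., 2023) obtain monotonic improvement from sequential updates. Sun et al. (2022) and Su & Lu (2022) treat a single simultaneous step, with trust regions or surrogate weights that depend on $n$. A later version of FP3O (Feng et al., 2023) allows parameter sharing and drops the sign assumption. It divides the advantage into $n$ shares, which for equal shares amounts to $\beta=nC$. It also imposes a constraint coupling the new policies, and its theorem compares only $\tilde\pi$ with $\pi$. None of these guarantees compares the update with the maximum of the joint bound.

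Cen et al. (2022) observed that a bounded common payoff controls simultaneous updates independently of $n$. They prove a sublinear rate for damped, entropy-regularized updates in stateless games. Alatur et al. (2024) obtain a $\sqrt n$ dependence in Markov potential games. Saldi (2020) studies best responses in regularized teams through the agents' individual payoff oscillations. The analysis closest to ours is that of parallel mean-field inference by Bhattacharya et al. (2023). Like them, we weigh an interaction term against the growth of a KL divergence. Their contraction theorem assumes a generalized correlation below $2/\sqrt{n-1}$ and has no shared parameters.

The mean KL lower bound of Lemma 1 is not new. It follows from the majorization bound of Gurucharan et al. (2027), and its proof technique appears in Vaswani et al. (2022), who also measure curvature in the logits relative to the KL divergence. Our hard instances use the resisting oracle of Nemirovski & Yudin (1983) and the theorem of Motzkin & Straus (1965).

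## 3 Preliminaries

**Problem formulation.** We consider a cooperative Markov game with $n\ge2$ agents, finitely many states and actions, a common reward $r$, and $\gamma\in(0,1)$. A joint policy $\mu$ is a product of distributions $\mu^i_s=\mu^i(\cdot|s)$ with full support, and $\mathcal J(\mu)$ is its discounted return. Fix the old policy $\pi$, with joint advantage $A$ and normalized discounted state distribution $d$. Unreachable states are deleted, so $d>0$. Let $\varepsilon$ and $\omega\in(0,2\varepsilon]$ satisfy

$$|A(s,a)|\le\varepsilon,\qquad \max_aA(s,a)-\min_aA(s,a)\le\omega\qquad\text{for all }s,a,$$

and put $C=4\gamma\varepsilon/(1-\gamma)^2$. The choice $\varepsilon=\max|A|$ gives the constant of FP3O.

**Joint lower bounds.** Define

$$\Phi(\mu)=\mathbb E_{s\sim d,\,a\sim\mu}A(s,a),\qquad K(\mu,\nu)=\sum_i\mathbb E_{s\sim d}\,\mathrm{KL}(\mu^i_s\|\nu^i_s),$$

$$D^{\rm mean}(\mu)=K(\pi,\mu),\qquad D^{\max}(\mu)=\sum_i\max_s\mathrm{KL}(\pi^i_s\|\mu^i_s).$$

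For either penalty $D$ and a coefficient $\beta>0$, set

$$\lambda=(1-\gamma)\beta,\qquad F=\Phi-\lambda D,\qquad \mathcal L_\beta=\mathcal J(\pi)+\frac{F}{1-\gamma}.$$

Then $F(\pi)=0$. The bound in (1) is $\mathcal L^{\max}_C$, and $\mathcal J(\mu)\ge\mathcal L_C^{\max}(\mu)$ for all $\mu$ (Schulman et al., 2015; Kuba et al., 2022). The mean penalty is the one used by the KL-penalized form of PPO, and it gives a tighter bound.

**Lemma 1.** *If $\beta\ge(2-\gamma)\varepsilon/(1-\gamma)^2$, then $\mathcal J\ge\mathcal L^{\rm mean}_\beta\ge\mathcal L^{\max}_\beta$. This includes $\beta=C$ when $\gamma\ge2/5$.*

The proof is in Appendix B.1.

**Parameter sharing.** A *log-linear class* $\Pi$ consists of the policies

$$\mu^i_\theta(a^i|s)\ \propto\ \pi^i(a^i|s)\exp\langle\theta,\phi^i(s,a^i)\rangle,\qquad\theta\in\mathbb R^m,$$

where the features $\phi^i$ are arbitrary. A coordinate of $\theta$ may affect one, several or all agents, so this covers no sharing, partial sharing and full sharing. The features may depend on local observations only. Indicator features give the *unrestricted class* of all joint policies.

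## 4 The Full-Pipeline Iteration

Subsection 4.1 writes both steps of FP3O as one map. Subsection 4.2 gives two estimates that do not depend on $n$. Subsections 4.3 and 4.4 treat the two penalties.

### 4.1 Parallel Rounds

Given a joint policy $\mu$, sum the objectives of all pipelines:

$$G_\mu(\nu)=F(\mu)+\sum_i\big[F(\nu^i,\mu^{-i})-F(\mu)\big].\tag{2}$$

Up to a constant, this equals $\sum_i\mathbb E_{s\sim d}\langle\nu^i_s,f^i_s\rangle-\lambda D(\nu)$, where

$$f^i_s(a^i)=\mathbb E_{a^{-i}\sim\mu_s^{-i}}A(s,a)$$

is the *marginal advantage* against $\mu$.

> **Algorithm 1** One policy iteration with $k$ parallel rounds
> 1. Set $\mu_0=\pi$ and compute $A$.
> 2. For $j=0,\dots,k-1$, choose $\mu_{j+1}\in\arg\max_{\nu\in\Pi}G_{\mu_j}(\nu)$.
> 3. Return $\mu_k$.

For the unrestricted class and $D^{\max}$, the first two rounds are Equations (11) and (12) of FP3O, so $\mu_1=\hat\pi$ and $\mu_2=\tilde\pi$. The separated agent's advantage subtracted in its Equation (12) does not depend on the policy being optimized. With sharing, summing the pipelines is the rule of Feng et al. (2023).

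All maxima are attained: once directions of $\theta$ that leave the policy unchanged are removed, $D\to\infty$ as $\|\theta\|\to\infty$. We write $\mu^*$ for a maximizer of $F$ on $\Pi$, and $F^*=F(\mu^*)$.

### 4.2 Concavity and Pipeline Interaction

Although $\Phi$ is a polynomial of degree up to $n$ in the policies, a penalty of size $\omega$ makes the objective concave in the parameters.

**Lemma 2 (Concavity).** *Let $D=D^{\rm mean}$ and $\lambda\ge\omega$, and let $H$ be $F$ or any $G_\mu$. Then $\theta\mapsto H(\mu_\theta)$ is concave. If $\xi$ maximizes $H$ on $\Pi$, then*

$$H(\xi)-H(\nu)\ge(\lambda-\omega)K(\xi,\nu)\qquad\text{for all }\nu\in\Pi.$$

The proof is in Appendix B.2. The error made by updating in parallel is the *interaction* $I_\mu=F-G_\mu$. The penalties cancel in this difference, so $I_\mu$ is the first-order Taylor remainder of $\Phi$ at $\mu$. We measure it with $K$ and with the metric

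$$\Delta(\mu,\nu)^2=\sum_i\mathbb E_{s\sim d}\Big(\arccos\sum_{a^i}\sqrt{\mu^i_s(a^i)\nu^i_s(a^i)}\Big)^2.$$

**Lemma 3 (Pipeline Interaction).** *For all joint policies $\mu,\nu,\xi$, we have $\Delta(\mu,\nu)^2\le K(\mu,\nu)$ and*

$$|I_\mu(\nu)|\le\tfrac{\omega}{\sqrt2}K(\nu,\mu),\tag{3}$$

$$|I_\mu(\nu)-I_\mu(\xi)|\le5\omega\,\Delta(\mu,\xi)\Delta(\xi,\nu)+\tfrac52\omega\,\Delta(\xi,\nu)^2.\tag{4}$$

The proof is in Appendix B.3. The order of the arguments in (3) matters. It is the order that Lemma 2 supplies, so we never need to bound a probability ratio.

### 4.3 Monotonic Improvement with the Mean KL Penalty

**Theorem 1.** *Let $D=D^{\rm mean}$. For every game, every $n$ and every log-linear class, Algorithm 1 satisfies the following.*

*(i) If $\lambda\ge(1+1/\sqrt2)\omega$, then $F(\mu_{k+1})\ge F(\mu_k)$ for all $k\ge0$, and*

$$F^*-F(\mu_k)\le(2\kappa-\kappa^2)^kF^*,\qquad\kappa=\frac{\omega}{\sqrt2(\lambda-\omega)}\le1.$$

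*(ii) If $\lambda>7\omega/2$, then also*

$$F^*-F(\mu_k)\le q^kF^*,\qquad q=\frac{25\omega^2}{4(\lambda-\omega)(\lambda-7\omega/2)}.$$

*(iii) In particular, let $\beta=C$ and $\mathcal L=\mathcal L^{\rm mean}_C$. For $\gamma\ge1/2$,*

$$\mathcal J(\tilde\pi)\ge\mathcal L(\tilde\pi)\ge\mathcal L(\hat\pi)\ge\mathcal L(\pi)=\mathcal J(\pi).$$

*For $\gamma\ge0.9$ and every $k\ge1$,*

$$\mathcal J(\mu_k)-\mathcal J(\pi)\ \ge\ \mathcal L(\mu_k)-\mathcal J(\pi)\ \ge\ \big(1-3^k(1-\gamma)^{2k}\big)\max_{\mu\in\Pi}\big[\mathcal L(\mu)-\mathcal J(\pi)\big].$$

The proof is in Appendix B.4. Since $\mathcal L_C^{\rm mean}\ge\mathcal L_C^{\max}$, the maximum on the right is at least the gain that any update in $\Pi$ can certify through the bound of HATRPO or FP3O.

Two parallel rounds thus miss a fraction at most $9(1-\gamma)^4$ of the best certified gain. Appendix A gives two comparisons. A sequential sweep can miss a fraction of order $(1-\gamma)^2$, and the coefficient $nC$ can miss all but a fraction $(2+o(1))/n$.

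### 4.4 Additional Analysis of the Maximum KL Penalty

**Theorem 2.** *Let $D=D^{\max}$ and let $\Pi$ be unrestricted.*

*(i) If $\lambda\ge32\omega$, then for all $n$ and all $k\ge1$,*

$$F(\mu_k)\ge\Big(1-\frac{20\omega}{\lambda-12\omega}\Big)F^*\ge0.$$

*Hence $\mathcal J(\mu_k)\ge\mathcal L^{\max}_C(\mu_k)\ge\mathcal J(\pi)$ whenever $\beta\ge\max\{C,32\omega/(1-\gamma)\}$. This includes every $\beta\ge C$ when $\gamma\ge16/17$.*

*(ii) For every $\gamma$ and every $\beta>0$, there is a game with two agents, two states and $\max|A|=2$ in which*

$$\mathcal L^{\max}_C(\tilde\pi)<\mathcal L^{\max}_C(\hat\pi),\qquad\mathcal J(\tilde\pi)<\mathcal J(\hat\pi),\qquad F(\tilde\pi)\le\frac{F^*}{1+t},$$

*where $t=\sqrt{\lambda^2+1}-\lambda$.*

The proof is in Appendix B.5. As $t\sim1/(2\lambda)$ for large $\lambda$, the relative loss in (i) has the right order. Part (ii) explains why Theorem 1 uses the mean penalty: with $D^{\max}$, no choice of coefficient makes (1) unconditional.

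One can instead change the update. Suppose each round maximizes $G_\mu(\nu)-\frac{\omega}{\sqrt2}K(\nu,\mu)$, which is still a sum over pipelines. By (3), this function lies below $F$ and touches it at $\mu$. The chain then holds for either penalty and for any class containing $\pi$, including nonlinear networks, although we claim no rate in that generality.

## 5 Hard Instances

The games in this section have one state, so the two penalties coincide. The class is unrestricted.

**Number of rounds.** A *$k$-round method* knows $\pi$, $\lambda$ and $\omega$. In each round it chooses a joint policy and receives all marginal advantages against that policy. After $k$ rounds it outputs a joint policy. Algorithm 1 is such a method.

**Theorem 3.** *Let $\lambda\ge2\omega$ and $k\ge1$. For every deterministic $k$-round method, there is a two-agent game with $|A|\le\omega/2$ and $F^*>0$ in which its output $\mu$ satisfies*

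$$F^*-F(\mu)\ge\frac19\Big(\frac{\omega}{10k\lambda}\Big)^{2k}F^*.$$

The proof is in Appendix B.6. With $\varepsilon=\omega/2$ and $\beta=C$, we have $\omega/\lambda=(1-\gamma)/(2\gamma)$. So the exponent $2k$ in Theorem 1 is optimal.

**Size of the penalty.** Lemma 2 makes the maximization of $F$ a concave program when $\lambda\ge\omega$. This threshold is exact.

**Theorem 4.** *Let $\omega=1$ and fix a rational $\lambda\in(0,1)$.*

*(i) For all large $n$, there is a game in which $\mathcal J(\hat\pi)<\mathcal J(\pi)$ and $F(\hat\pi)<0$.*

*(ii) Approximating $F^*$ within $n^{-3}$ is NP-hard, even for games with binary actions whose marginal advantages are computable in polynomial time.*

The proof is in Appendix B.7.

## 6 Conclusion

With the mean KL penalty, full-pipeline updates need neither a sign assumption nor a penalty that grows with the team. They climb to the global maximum of the joint bound under arbitrary log-linear sharing, with an error of optimal order for each fixed number of rounds. With the maximum KL penalty they still improve on the old policy, but the dependence step can lose ground. Our results concern exact advantages and exact KL-penalized steps, and they do not cover clipping. The optimality they establish is that of the bound, not of the return. The least $\lambda$ for which every round raises $F$ under the mean penalty lies between $\omega$ and $(1+1/\sqrt2)\omega$, and we leave its value open.

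## References

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review, n.d.

A. Bhattacharya, D. Pati, and Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122, 2023.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

L. Feng, D. Xing, J. Zhang, and G. Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. arXiv:2310.05053, 2023.

Gurucharan P, P. Stoica, A. Arora, and P. Babu. Multiplicative policy optimization algorithm for reinforcement learning. arXiv:2612.42724, 2027.

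J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. In *ICLR*, 2022.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Saldi. Regularized stochastic team problems. arXiv:2011.03385, 2020.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

K. Su and Z. Lu. Decentralized policy optimization. arXiv:2211.03032, 2022.

M. Sun et al. Trust region bounds for decentralized PPO under non-stationarity. arXiv:2202.00082, 2022.

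S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. In *AISTATS*, 2022.

X. Wang et al. Order matters: Agent-by-agent policy optimization. In *ICLR*, 2023.

## A The Limitations of a Sequential Sweep and of the Coefficient $nC$

Take one state, actions $x_i\in\{\pm1\}$ and uniform $\pi$. A policy with mean action $m$ has penalty

$$\ell(m)=-\tfrac12\log(1-m^2),\qquad\text{where }\ \ell(m)\ge m^2/2\ \text{ and }\ \ell(m)=m^2/2+O(m^4).$$

**A sequential sweep.** Let $n=2$, $r=\delta(x_1+x_2)+x_1x_2$ and $b=1/\lambda<1$, and let $\delta\to0$. Then

$$F\le\delta(m_1+m_2)+m_1m_2-\tfrac\lambda2(m_1^2+m_2^2),$$

with equality up to $O(\delta^4)$ when the means are $O(\delta)$. Hence $F^*=\delta^2b/(1-b)+O(\delta^4)$. The best response to a mean $m=O(\delta)$ is $b(\delta+m)+O(\delta^3)$.

In either order, a sequential sweep gives means $\delta b$ and $\delta(b+b^2)$ up to $O(\delta^3)$. Its value is $\delta^2(b+b^2+b^3/2)+O(\delta^4)$, so its relative loss tends to $b^2(1+b)/2$. After $k$ parallel rounds both means are $\delta(b+\dots+b^k)+O(\delta^3)$, and the relative loss tends to $b^{2k}$. For $\beta=C$ and $\varepsilon=\max|A|$, we have $b\to(1-\gamma)/(4\gamma)$.

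**The coefficient $nC$.** Let $r=\frac1n\sum_ix_i$, $\varepsilon=1$ and $\lambda=(1-\gamma)C$, and let $n\to\infty$. With coefficient $nC$, both steps give every agent the mean $(1+o(1))/(n^2\lambda)$. Evaluated with coefficient $C$, this policy has $F=(1+o(1))/(n^2\lambda)$, whereas $F^*=(1+o(1))/(2n\lambda)$.

## B Proofs

### B.1 Proof of Lemma 1

Along a trajectory, write $A_t=A(s_t,a_t)$ and $R_t=\mu(a_t|s_t)/\pi(a_t|s_t)$. The performance difference identity states that $\mathcal J(\mu)-\mathcal J(\pi)=\sum_t\gamma^t\mathbb E_\mu A_t$. Under $\pi$, each $A_t$ has mean zero given $s_t$ and the past. Since $A_t+\varepsilon\ge0$ and $x-1\ge\log x$,

$$\begin{aligned}\mathcal J(\mu)-\mathcal J(\pi)&=\sum_t\gamma^t\,\mathbb E_\pi\Big[(A_t+\varepsilon)\Big(\prod_{u\le t}R_u-1\Big)\Big]\\&\ge\sum_t\gamma^t\,\mathbb E_\pi\Big[(A_t+\varepsilon)\sum_{u\le t}\log R_u\Big]=\sum_u\gamma^u\,\mathbb E_\pi[w_u\log R_u],\end{aligned}$$

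where $w_u=A_u+\varepsilon/(1-\gamma)\in[0,\lambda]$. For $w\in[0,\lambda]$,

$$w\log R\ge w(R-1)-\lambda(R-1-\log R).$$

Under $s\sim d$ and $a\sim\pi$, the right side has mean $\Phi(\mu)-\lambda K(\pi,\mu)$. This proves the first inequality. The second follows from $D^{\rm mean}\le D^{\max}$. ∎

### B.2 Proof of Lemma 2

Let $\xi_t$, $t\in[0,1]$, be the policies along a segment in $\theta$. At a fixed state, put $Y_i=\partial_t\log\xi^i_t(a^i)$ and $Y=\sum_iY_i$. Under $\xi_t$, the $Y_i$ are independent and centered. Write $v_i=\mathbb EY_i^2$ and $v=\sum_iv_i=\mathbb EY^2$.

By log-linearity, $\partial_t^2\log\xi^i_t(a^i)=-v_i$. Hence

$$\partial_t^2\,\mathrm{KL}(p\|\xi_t^i)=v_i\qquad\text{for every fixed distribution }p.$$

Shift $A(s,\cdot)$ by a constant to a function $f$ with values in $[0,\omega]$. Then

$$\partial_t^2\,\mathbb E_{\xi_t}f=\mathbb E_{\xi_t}[f\,(Y^2-v)]\le\omega v.$$

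Each marginal advantage also has range at most $\omega$, so the same computation gives $\partial_t^2\langle\xi^i_t,f^i_s\rangle\le\omega v_i$. Averaging over states shows that

$$h(t)=H(\xi_t)+(\lambda-\omega)K(\xi_0,\xi_t)$$

is concave. The added term is convex, so $H(\xi_t)$ is concave too.

The added term and its derivative vanish at $t=0$. If $\xi_0$ maximizes $H$, then $h'(0)\le0$, and therefore $h(1)\le h(0)$. ∎

### B.3 Proof of Lemma 3

If $\cos\vartheta=\sum_a\sqrt{p(a)p'(a)}$ with $\vartheta\in[0,\pi/2)$, Jensen's inequality gives $\mathrm{KL}(p\|p')\ge-2\log\cos\vartheta\ge\vartheta^2$. Thus $\Delta^2\le K$.

At each state, shift $A(s,\cdot)$ to a function $f$ with $|f|\le\omega/2$. This does not change $I_\mu$, and the marginals of $f$ obey the same bound.

**Proof of (3).** Fix a state. Let $\xi^i_t=(1-t)\mu^i+t\nu^i$ and $h(t)=\mathbb E_{\xi_t}f$. The state's contribution to $I_\mu(\nu)$ is

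$$h(1)-h(0)-h'(0)=\int_0^1(1-t)h''(t)\,dt.$$

The variables $Y_i=(\nu^i-\mu^i)(a^i)/\xi^i_t(a^i)$ are independent and centered under $\xi_t$. Call their variances $v_i$. We have $h''=\mathbb E_{\xi_t}[fW]$ with $W=2\sum_{i<j}Y_iY_j$. The products $Y_iY_j$ are orthogonal, so

$$\mathbb EW^2=4\sum_{i<j}v_iv_j\le2\Big(\sum_iv_i\Big)^2,\qquad|h''|\le\frac{\omega}{\sqrt2}\sum_iv_i.$$

Now $v_i=\partial_t^2\,\mathrm{KL}(\xi^i_t\|\mu^i)$, and this divergence vanishes with its derivative at $t=0$. Hence $\int_0^1(1-t)v_i\,dt=\mathrm{KL}(\nu^i\|\mu^i)$. Averaging over states gives (3).

**Proof of (4).** Represent each distribution $\nu^i_s$ by the unit vector $\sqrt{\nu^i_s}$. Then $\Delta$ is the geodesic distance on a product of spheres whose metrics are weighted by $d(s)$, and $I_\mu$ is a smooth function on this product. We bound its Hessian.

Fix a state and a geodesic $(x_i(t))_i$. Put $\sigma_i=\|\dot x_i\|^2$ and $\sigma=\sum_i\sigma_i$, so that $\dot x_i\perp x_i$ and $\ddot x_i=-\sigma_ix_i$. Let $X=\bigotimes_ix_i$. For a set $S$ of agents, let $X_S$ be this tensor with $x_i$ replaced by $\dot x_i$ for $i\in S$. The tensors $X_S$ are orthogonal, and

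$$\dot X=\sum_iX_{\{i\}},\qquad\ddot X=-\sigma X+2\sum_{i<j}X_{\{i,j\}}.$$

Hence $\|\dot X\|^2=\sigma$ and $\|\ddot X\|^2=\sigma^2+4\sum_{i<j}\sigma_i\sigma_j\le3\sigma^2$. The expectation of $f$ is $\langle X,fX\rangle$, and

$$\big|\partial_t^2\langle X,fX\rangle\big|=\big|2\langle\dot X,f\dot X\rangle+2\langle\ddot X,fX\rangle\big|\le(1+\sqrt3)\omega\sigma.$$

For agent $i$'s marginal term, $\|\ddot x_i\|=\sigma_i$ gives the bound $2\omega\sigma_i$ in the same way. Summing and averaging over states, the Hessian of $I_\mu$ has operator norm at most $(3+\sqrt3)\omega\le5\omega$ everywhere.

The gradient of $I_\mu$ vanishes at $\mu$, so its norm at $\xi$ is at most $5\omega\Delta(\mu,\xi)$. Taylor's formula along a shortest geodesic from $\xi$ to $\nu$ gives (4). ∎

### B.4 Proof of Theorem 1

Write $\mu=\mu_k$, $\nu=\mu_{k+1}$ and $e=F^*-F(\mu)$. Since $G_\mu(\mu)=F(\mu)$, Lemma 2 gives

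$$G_\mu(\nu)-F(\mu)\ge(\lambda-\omega)K(\nu,\mu),\qquad e\ge(\lambda-\omega)K(\mu^*,\mu).\tag{5}$$

**(i)** By (3) and (5),

$$|I_\mu(\nu)|\le\kappa\,[G_\mu(\nu)-F(\mu)],\qquad|I_\mu(\mu^*)|\le\kappa e.$$

Therefore

$$F(\nu)-F(\mu)\ge(1-\kappa)[G_\mu(\nu)-F(\mu)]\ge(1-\kappa)[G_\mu(\mu^*)-F(\mu)]\ge(1-\kappa)^2e.$$

Both claims follow, because the initial gap is $F^*$.

**(ii)** Put $x=\Delta(\mu,\mu^*)$ and $y=\Delta(\nu,\mu^*)$. By Lemmas 2 and 3,

$$\begin{aligned}F^*-F(\nu)&=[G_\mu(\mu^*)-G_\mu(\nu)]+[I_\mu(\mu^*)-I_\mu(\nu)]\\&\le-(\lambda-\omega)y^2+5\omega xy+\tfrac52\omega y^2\ \le\ \frac{25\omega^2x^2}{4(\lambda-7\omega/2)}.\end{aligned}$$

The last step maximizes over $y$. By (5), $x^2\le e/(\lambda-\omega)$, so the new gap is at most $qe$.

**(iii)** For $\beta=C$ we have $\lambda/\omega\ge2\gamma/(1-\gamma)$. This is at least $2$ when $\gamma\ge1/2$, so (i) and Lemma 1 apply. When $\gamma\ge0.9$, part (ii) applies with

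$$q\le\frac{25(1-\gamma)^2}{2(3\gamma-1)(11\gamma-7)}\le3(1-\gamma)^2.\qquad∎$$

### B.5 Proof of Theorem 2

We first need a substitute for Lemma 2.

**Lemma 4.** *In the setting of Theorem 2, if $\nu$ maximizes $G_\mu$, then $G_\mu(\nu)-G_\mu(\pi)\ge(\lambda-\omega)D(\nu)$.*

*Proof.* The problem separates over agents. Fix one and drop its index. It maximizes $\mathbb E_d\langle f_s,\nu_s\rangle-\lambda\delta$ over $(\nu,\delta)$, subject to $\mathrm{KL}(\pi_s\|\nu_s)\le\delta$ for all $s$. This convex program is strictly feasible, and at the optimum $\delta$ equals the agent's penalty.

The KKT conditions give multipliers $d(s)\eta_s\ge0$ with $\mathbb E_d\eta_s=\lambda$. Moreover, $f_s(a)+\eta_s\pi_s(a)/\nu_s(a)$ is constant in $a$, and the constraint at $s$ is tight when $\eta_s>0$. We claim that

$$\langle f_s,\nu_s-\pi_s\rangle\ge(2\eta_s-\omega)\delta.\tag{6}$$

If $\eta_s=0$, then $f_s$ is constant and (6) holds. Otherwise,

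$$y:=\frac{\pi_s}{\nu_s}-1=\frac{\mathbb E_{\nu_s}f_s-f_s}{\eta_s}\ge-\frac{\omega}{\eta_s}.$$

The left side of (6) equals $\eta_s\mathbb E_{\nu_s}y^2$. Also $\delta=\mathbb E_{\nu_s}\varphi(y)$, where

$$\varphi(y)=(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-u}{1+uy}\,du.$$

For $y\ge0$, the integral is at most $1/2$. For $-1<y<0$, the integrand is concave in $u$, so the integral is at most its midpoint value $1/(2+y)$. In both cases $y^2\ge(2-\omega/\eta_s)\varphi(y)$, which proves (6). Average (6) over states, subtract $\lambda\delta$, and sum over agents. ∎

**Proof of (i).** By (3), $G_\mu(\pi)=-I_\mu(\pi)\ge-\omega D(\mu)$. So every maximizer $\nu$ of $G_\mu$ satisfies

$$G_\mu(\nu)\ge(\lambda-\omega)D(\nu)-\omega D(\mu).\tag{7}$$

Taking $\xi=\mu$ in (4) and using the triangle inequality through $\pi$ gives, for all $\mu,\nu$,

$$|I_\mu(\nu)|\le5\omega\,[D(\mu)+D(\nu)].\tag{8}$$

Let $Q=F^*/(\lambda-12\omega)$. Because the class is unrestricted, (2) shows that $\mu^*$ maximizes $G_{\mu^*}$. Thus (7) gives $F^*\ge(\lambda-2\omega)D(\mu^*)$, and $D(\mu^*)\le Q$. By (7) and (8),

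$$F^*\ge F(\mu_{k+1})\ge(\lambda-6\omega)D(\mu_{k+1})-6\omega D(\mu_k).$$

Since $D(\mu_0)=0$, induction gives $D(\mu_k)\le Q$ for all $k$. Two more uses of (8) yield

$$F(\mu_{k+1})\ge G_{\mu_k}(\mu_{k+1})-10\omega Q\ge G_{\mu_k}(\mu^*)-10\omega Q\ge F^*-20\omega Q.$$

For $\beta\ge C$ we have $\mathcal L_C^{\max}\ge\mathcal L_\beta^{\max}$, which gives the claim about $\mathcal J$. Finally, $(1-\gamma)C/\omega\ge2\gamma/(1-\gamma)\ge32$ when $\gamma\ge16/17$.

**Proof of (ii).** The number $t\in(0,1)$ solves $\lambda\ell'(t)=1/2$, with $\ell$ as in Appendix A. At every time, let the state be uniform on $\{1,2\}$ regardless of the past. Let the actions be $x_1,x_2\in\{\pm1\}$, let $\pi$ be uniform, and set

$$r(1,x)=\frac{x_1+x_2}{1+t},\qquad r(2,x)=\frac{t(x_1+x_2)-2x_1x_2}{1+t}.$$

Then $A=r$, $\max|A|=2$ and $\mathcal J=\Phi/(1-\gamma)$.

Describe an agent's policy by its mean actions $(m,m')$ in the two states. The independence step maximizes

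$$\frac{m+tm'}{2(1+t)}-\lambda\max\{\ell(m),\ell(m')\}.$$

For fixed $u=\max\{|m|,|m'|\}$, the best value is $u/2-\lambda\ell(u)$. So the unique solution is $(t,t)$.

In the dependence step, the coefficient $t$ of $m'$ becomes $t-2t=-t$, and the unique solution is $(t,-t)$. The penalty is unchanged, while $\Phi$ falls by $2t^2/(1+t)\ge t^2$. This proves the two strict inequalities. Since $F(\tilde\pi)\le\Phi(\tilde\pi)\le t$, we also have

$$F^*\ge F(\hat\pi)\ge F(\tilde\pi)+t^2\ge(1+t)F(\tilde\pi).\qquad∎$$

### B.6 Proof of Theorem 3

Give both agents the same $N=6k+6$ actions, and let $\pi$ be uniform. We will choose functions $u_0,\dots,u_k$ on the actions that are centered and orthonormal under the uniform distribution, with $|u_j|\le\sqrt2$. Put $\tau=\omega/(10k)$ and

$$r(a,b)=\delta\,[u_0(a)+u_0(b)]+\tau\sum_{j=1}^k\big[u_{j-1}(a)u_j(b)+u_j(a)u_{j-1}(b)\big].$$

Then $A=r$, and $|r|\le2\sqrt2\delta+4k\tau\le\omega/2$ for small $\delta>0$.

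**Choice of the functions.** Number the queries $0,\dots,k-1$, and call the output query $k$. After seeing query $j$, require $u_j$ to be centered, orthogonal to $u_0,\dots,u_{j-1}$, and of mean zero under both agents' distributions in queries $0,\dots,j$. These are at most $3j+3\le N/2$ homogeneous linear conditions.

A vertex of the intersection of their solution space with $[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$. Normalizing it gives $u_j$ with $|u_j|\le\sqrt2$. Under query $j$, every $u_l$ with $l\ge j$ has mean zero. The answer to that query therefore involves only $u_0,\dots,u_j$, so all answers agree with the final game. Under the output $\mu$, the function $u_k$ has mean zero for both agents.

**The optimum.** By Lemma 2, $\mu^*$ is unique. By symmetry, both agents use the same distribution $p$. Let $m_j=\mathbb E_pu_j$.

Let $F_0$ be the objective with the $\delta$ term deleted. The marginal advantages against $\pi$ then vanish, so $\pi$ is stationary for $F_0$. Lemma 2 gives $F_0\le-(\lambda-\omega)K(\pi,\cdot)$, and hence

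$$0\le F^*\le2\delta m_0-(\lambda-\omega)K(\pi,\mu^*).\tag{9}$$

Thus $p$ tends to the uniform distribution as $\delta\to0$, uniformly over the admissible $u_j$. The covariance matrix $\Sigma$ of $(u_0,\dots,u_k)$ under $p$ therefore tends to the identity.

Let $B$ be the adjacency matrix of the path on $\{0,\dots,k\}$, and let $e_0$ be the coordinate vector of vertex $0$. Up to a constant, the marginal advantage against $\mu^*$ is $f=\sum_j(\delta e_0+\tau Bm)_ju_j$. Stationarity reads

$$f(a)+\frac{\lambda}{Np(a)}=\mathbb E_pf+\lambda.$$

Multiplying by $p(a)u_j(a)$ and summing over $a$ gives $\lambda m=\Sigma(\delta e_0+\tau Bm)$. Consequently

$$\frac m\delta\to w=\sum_{l\ge0}\frac{\tau^lB^le_0}{\lambda^{l+1}},\qquad w_k\ge\frac{\tau^k}{\lambda^{k+1}},\qquad0<w_0\le\frac1{\lambda-2\tau}.$$

In particular, $\mu^*\ne\pi$ and $F^*>0$ for small $\delta$.

**The gap.** Lemma 2, Pinsker's inequality and $|u_k|\le\sqrt2$ give $F^*-F(\mu)\ge(\lambda-\omega)m_k^2/2$. Together with (9),

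$$\frac{F^*-F(\mu)}{F^*}\ge\frac{(\lambda-\omega)(\lambda-2\tau)}{4\lambda^2}\Big(\frac\tau\lambda\Big)^{2k}-o(1).$$

The leading fraction is at least $9/80>1/9$, so a small enough $\delta$ completes the proof. ∎

### B.7 Proof of Theorem 4

In both parts, the actions are $0$ and $1$, and $\pi^i(1)=p$.

**(i)** Let $p=n^{-2}$. The reward is $1$ if exactly one agent plays $1$, and $0$ otherwise. Against $\pi$, the marginal advantages of the two actions differ by

$$g=(1-p)^{n-1}-(n-1)p(1-p)^{n-2}\to1.$$

The response $\hat p=\hat\pi^i(1)$ satisfies

$$g=\lambda\,\frac{\hat p-p}{\hat p(1-\hat p)}\le\frac{\lambda}{1-\hat p}.$$

So the expected reward under $\hat\pi$ is at most $n(\lambda/g)^{n-1}$, which is exponentially small. Under $\pi$ it is $(1+o(1))/n$. Both claims follow.

**(ii)** It suffices to treat $\lambda\ge2/3$. For smaller $\lambda$, multiply the rewards constructed for $2/3$ by $3\lambda/2$, which multiplies $F$ by the same constant.

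*The game.* Take a graph on the $n$ agents, with edge set $E$ and independence number $\alpha$. Put $\delta=(1-\lambda)/2$ and $p=n^{-4}$. The reward depends on the set of agents playing $1$. It is $0$ if this set is empty, $1-\delta$ if it is a singleton or an edge, and $1$ otherwise.

With $x_i=-\log\mu^i(0)$, $z_i=e^{x_i}-1$ and $m=\sum_ix_i$, the expected reward is

$$R(x)=1-e^{-m}\big(1+\delta Z(x)\big),\qquad Z(x)=\sum_iz_i+\sum_{\{i,j\}\in E}z_iz_j.$$

The reward differs from $1$ on only $O(n^2)$ joint actions, so marginal advantages are computable in polynomial time.

*Removing $p$.* Let $U=\max_{x\ge0}[R(x)-\lambda m]\ge0$, and let $h$ be the binary entropy. Since $\mathrm{KL}(\pi^i\|\mu^i)\ge(1-p)x_i-h(p)$, we have $F^*\le U+p+nh(p)$.

Conversely, given $x\ge0$, the policy $\mu^i(0)=(1-p)e^{-x_i}$ has penalty at most $m$ and expected reward at least $R(x)-np$. Also $\mathbb E_\pi r\le np$, so $F^*\ge U-2np$. Therefore

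$$|F^*-U|=O(n^{-3}\log n).\tag{10}$$

*Relating $U$ to $\alpha$.* The Motzkin–Straus theorem states that $\sum_ix_i^2+2\sum_{\{i,j\}\in E}x_ix_j\ge m^2/\alpha$ for all $x\ge0$. Since $z_i\ge x_i+x_i^2/2$, it gives $Z(x)\ge m+m^2/(2\alpha)$. For $m\le3/2$, spreading $m$ evenly over a maximum independent set gives

$$Z=\alpha(e^{m/\alpha}-1)\le m+\frac{m^2}{2(\alpha-m/3)}\le m+\frac{m^2}{2(\alpha-1/2)}.$$

For $u\in[0,2]$, define

$$\psi(m,u)=1-e^{-m}\big(1+\delta m+\delta um^2/2\big)-\lambda m,\qquad\Psi(u)=\max_{m\ge0}\psi(m,u).$$

We have $\Psi(u)\ge\Psi(2)>0$, because $\partial_m\psi(0,2)=\delta$. Also $\psi\le m$, and $\psi<0$ for $m\ge3/2$. So every maximizer lies in $[\Psi(2),3/2]$. It follows that

$$\Psi\Big(\frac1{\alpha-1/2}\Big)\le U\le\Psi\Big(\frac1\alpha\Big).$$

For $u<u'$, evaluating $\psi(\cdot,u)$ at a maximizer for $u'$ gives $\Psi(u)-\Psi(u')\ge c(u'-u)$, where $c=\delta e^{-3/2}\Psi(2)^2/2$ depends only on $\lambda$.

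*The reduction.* Let $1\le j<n$. If $\alpha\le j$, then $U\le\Psi(1/j)$. If $\alpha\ge j+1$, then

$$U\ge\Psi\Big(\frac1{j+1/2}\Big)\ge\Psi\Big(\frac1j\Big)+\frac{c}{3n^2}.$$

A grid search computes $\Psi(1/j)$ within $n^{-3}$ in polynomial time. By (10), an estimate of $F^*$ within $O(n^{-3})$ therefore decides whether $\alpha\ge j+1$ for all large $n$, and that problem is NP-hard. ∎
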